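\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ring}{\mathfrak{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathrm{MM}_{\omega}}
\newcommand{\Blk}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{Multiplying a matrix by its adjoint with four products,\\ over any ring with an involution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
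We show that, over any ring with an involution, the product of an $n\times n$ matrix by its adjoint reduces to four general products of order $\lceil n/2\rceil$ and $O(n^2)$ further operations. If a general product costs $cn^\omega$ with $\omega>2$, this is asymptotically a fraction $4/2^\omega$ of that cost. If the ring has a skew-unitary matrix, a second algorithm uses three general products and one recursive call, and lowers the fraction to $3/(2^\omega-1)$. The fraction $2/(2^\omega-3)$ of Dumas, Pernet and Sedoglavic requires a skew-unitary matrix. The first algorithm improves it for $\omega<\log_2 6$ without that requirement, and the second improves it for $\omega<\log_2 7$. We also prove that an exact non-commutative reduction to $g$ general and $q$ self-adjoint products of about half the order satisfies $2g+q\geq 7$, even if it applies arbitrary linear maps to the entries. Four products are therefore minimal in this model.
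\end{abstract}

\tableofcontents

\section{Introduction}

Since Strassen's algorithm~\cite{Strassen}, the upper bound on the exponent of matrix multiplication has fallen from $\log_2 7$ to below $2.3712$~\cite{Dupont}, and recently to $9/4$ (see~\cite{OpenAI} for $\CC$ and~\cite{Li} for arbitrary fields). Write $\MM(n)=cn^\omega$, with $\omega>2$, for the leading term of the cost of a general product of order $n$.

The product $AA^*$ of a matrix by its transpose, its conjugate transpose or another adjoint has the same exponent as a general product. The question is the constant: we look for a reduction that computes $AA^*$ in $\gamma\,\MM(n)+o(n^\omega)$ operations, whichever algorithm performs the general products. We call $\gamma$ the \emph{ratio} of the reduction.

Divide and conquer has ratio $2/(2^\omega-4)$~\cite{DGP}. Dumas, Pernet and Sedoglavic obtained $2/(2^\omega-3)$ with five block products, first for the transpose~\cite{DPS20} and then for any involutive antihomomorphism~\cite{DPS21}. Their algorithm needs a skew-unitary matrix, that is, a matrix $Y$ with $YY^*=-I$. This excludes the reals, and the complex numbers with the conjugate transpose. Over the reals, schemes on $4\times4$ blocks later gave the ratios $26/(4^\omega-8)$~\cite{RXTX}, $22/(4^\omega-12)$~\cite{KGP} and $18/(4^\omega-14)$~\cite{YJ}. The last one, due to Yang and Jang, is below $1$ only for $\omega>5/2$. All the ratios listed so far exceed $1$ when $\omega\leq 9/4$. Finally, Caday~\cite[\S6]{Caday} shows that, modulo an odd integer for which $-1$ is a square, $AA^{\mathsf T}$ can be obtained from one general product with half the inner dimension. Cutting that product into four squares gives the ratio $4/2^\omega$ in his setting.

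This paper improves the main theorem of~\cite{DPS21} and complements it as follows:
\begin{enumerate}
\item We remove the skew-unitary matrix. Over every ring with an involution, four general products of order $\lceil n/2\rceil$ and $O(n^2)$ further operations suffice (Theorem~\ref{thm:any}). The ratio $4/2^\omega$ is below $1$ for every $\omega>2$, below that of~\cite{DPS21} for $\omega<\log_2 6$, and below that of~\cite{YJ} for $\omega\leq2.72$.
\item When a skew-unitary matrix exists, we reach the ratio $3/(2^\omega-1)$ (Theorem~\ref{thm:skew}). It is below $4/2^\omega$ for every $\omega>2$, and below the ratio of~\cite{DPS21} for $\omega<\log_2 7$.
\item The lower bound of~\cite{DPS21} excludes four block products with the adjoint of one of them, and leaves open the use of more adjoints. We allow all adjoints, and arbitrary linear maps on the entries. For exact non-commutative reductions over a field, with products of order close to $n/2$ and $n$ large, the minimal number of products is four (Theorem~\ref{thm:lower}). With products of order exactly $n/2$, the ratio $3/(2^\omega-1)$ is optimal in this model for $\omega\leq\log_2 7$.
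\item We deduce lower costs than those of~\cite{DPS21} for the conjugate transpose over $\CC$ when $\omega<3$, and over the quaternions in odd characteristic when $\omega\leq\log_2 7$.
\end{enumerate}

\begin{table}[htbp]
\centering\small
\begin{tabular}{lllrrrr}
\toprule
Domain & Algorithm & Ratio & $\omega=\frac94$ & $2.3712$ & $\log_2 6$ & $\log_2 7$\\
\midrule
any & \cite{DGP} & $2/(2^\omega-4)$ & 2.643 & 1.704 & 1.000 & 0.667\\
$\RR$ & \cite{YJ} & $18/(4^\omega-14)$ & 2.086 & 1.410 & 0.818 & \textbf{0.514}\\
any & Thm.~\ref{thm:any} & $4/2^\omega$ & \textbf{0.841} & \textbf{0.773} & \textbf{0.667} & 0.571\\
\midrule
$YY^*=-I$ & \cite{DPS21} & $2/(2^\omega-3)$ & 1.138 & 0.920 & 0.667 & \textbf{0.500}\\
$YY^*=-I$ & Thm.~\ref{thm:skew} & $3/(2^\omega-1)$ & \textbf{0.799} & \textbf{0.719} & \textbf{0.600} & \textbf{0.500}\\
\bottomrule
\end{tabular}
\caption{Ratio of the cost of $AA^*$ to that of a general product.}\label{tab:ratios}
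\end{table}

As Table~\ref{tab:ratios} shows, we do not improve the best ratios at Strassen's exponent. Over a field, however, a ratio at an exponent $\omega>9/4$ only serves to compare reductions that call a prescribed routine, since switching to a faster algorithm already brings the cost down to $o(n^\omega)$. As bounds on the complexity of $AA^*$, the ratios matter for $\omega\leq9/4$. Both theorems improve on~\cite{DPS21} throughout the range $2<\omega\leq9/4$.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:any} gives the algorithm for arbitrary rings, and Section~\ref{sec:skew} the one for rings with a skew-unitary matrix. The lower bounds are proved in Section~\ref{sec:min}, and Section~\ref{sec:ext} treats complex and quaternion matrices.

\section{Preliminaries}\label{sec:prelim}

Rings are associative and unital, but need not be commutative.

\begin{definition}
An \emph{involution} of a ring $\Ring$ is an additive map $x\mapsto x^*$ with $x^{**}=x$ and $(xy)^*=y^*x^*$. The \emph{adjoint} of a matrix $A=(a_{ij})$ over $\Ring$ is the matrix $A^*$ whose $(i,j)$ entry is $(a_{ji})^*$. A square matrix $Y$ is \emph{skew-unitary} if $YY^*=-I$.
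\end{definition}

We have $(AB)^*=B^*A^*$, and the adjoint of a matrix with integer entries is its transpose. Every involutive matrix antihomomorphism in the sense of~\cite{DPS21} is of this form, by~\cite[\S2]{DPS21}. Our setting is therefore as general as theirs.

A ring operation is an addition, a subtraction, a multiplication or an evaluation of the involution. We fix an arbitrary algorithm for the general product over $\Ring$, and denote by $M(n)$ its cost on matrices of order $n$. Bounds expressed with $\MM$ assume that
\begin{equation}\label{eq:hyp}
M(n)\leq \MM(n)+o(n^\omega),\qquad \MM(n)=cn^\omega,\qquad \omega>2 .
\end{equation}
Less regular costs are considered in Corollary~\ref{cor:irregular}.

\section{An algorithm with four multiplications over any ring}\label{sec:any}

Cut $A$ into an upper half $A_1$ and a lower half $A_2$. One general product gives the off-diagonal block $A_2A_1^*$. We obtain both diagonal blocks from one more product.

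Multiplying $A_1+A_2$ by its adjoint, and removing the known cross terms, would only give the sum $A_1A_1^*+A_2A_2^*$. We therefore shift $A_2$ by one row in the second factor. The two diagonal blocks are then added with an offset, and their self-adjointness lets us separate them row by row. This last step is the familiar recovery of a matrix from its displacement~\cite{KKM}.

\begin{algo}[Product of a matrix by its adjoint]\label{alg:shift}
\leavevmode\\
\textbf{Input:} $A\in\Ring^{(2m-1)\times k}$, with rows $a_1,\dots,a_m,b_2,\dots,b_m$.\\
\textbf{Output:} $AA^*$.
\begin{enumerate}
\item Put $b_1=b_{m+1}=0$. Let $A_1$, $B$ and $B'$ be the $m\times k$ matrices with rows $(a_1,\dots,a_m)$, $(b_1,\dots,b_m)$ and $(b_2,\dots,b_{m+1})$.
\item Compute two general products:
\[
P\leftarrow BA_1^*,\qquad Q\leftarrow (A_1+B)(A_1+B')^* .
\]
\item For $1\leq i,j\leq m$, set $d_{ij}\leftarrow q_{ij}-p_{ij}-(p_{j+1,i})^*$, where $p_{m+1,i}=0$.
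\item Set $g_{1j}\leftarrow0$ and $g_{i,m+1}\leftarrow0$ for all $i,j$. For $i=1,\dots,m$ in this order, and for $1\leq j\leq m$, set
\[
f_{ij}\leftarrow d_{ij}-g_{i,j+1},\qquad g_{i+1,j}\leftarrow (d_{ji})^*-f_{ij}.
\]
\item Return $\left(\begin{smallmatrix}F&\widetilde P^*\\ \widetilde P&G\end{smallmatrix}\right)$, where $F=(f_{ij})_{1\leq i,j\leq m}$, $G=(g_{ij})_{2\leq i,j\leq m}$, and $\widetilde P$ is $P$ without its first row.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:any}
Algorithm~\ref{alg:shift} is correct over every ring with an involution. It yields the product of an $n\times n$ matrix by its adjoint in $4M(\lceil n/2\rceil)+O(n^2)$ ring operations. Under~\eqref{eq:hyp}, this is at most
\[
\frac{4}{2^\omega}\,\MM(n)+o(n^\omega).
\]
\end{theorem}

\begin{proof}
For the cost, let $m=\lceil n/2\rceil$. If $n$ is even, compute the last row and column of $AA^*$ directly in $O(n^2)$ operations, and delete the last row of $A$. If $n$ is odd, append a zero column to $A$. In both cases a $(2m-1)\times 2m$ matrix remains. Each of $P$ and $Q$ is then the sum of two products of order $m$, and the other steps cost $O(m^2)$.

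For correctness, we have $p_{ij}=b_ia_j^*$, also for $i=m+1$. Thus $\widetilde P$ is the lower left block of $AA^*$, and $(p_{j+1,i})^*=a_ib_{j+1}^*$. Expanding $q_{ij}=(a_i+b_i)(a_j+b_{j+1})^*$ gives the first of the two relations
\begin{equation}\label{eq:d}
d_{ij}=a_ia_j^*+b_ib_{j+1}^*,\qquad (d_{ji})^*=a_ia_j^*+b_{i+1}b_j^*\qquad(1\leq i,j\leq m).
\end{equation}
The second follows from it by exchanging $i$ and $j$ and applying the involution.

We show by induction on $i$ that $g_{ij}=b_ib_j^*$ for $1\leq j\leq m+1$. This holds for $i=1$ because $b_1=0$, and for $j=m+1$ because $b_{m+1}=0$. Assume it for some $i\leq m$, and let $j\leq m$. The first relation of~\eqref{eq:d} gives $f_{ij}=a_ia_j^*$, and the second then gives $g_{i+1,j}=b_{i+1}b_j^*$. Hence $F$ and $G$ are the diagonal blocks of $AA^*$.
\end{proof}

\begin{remark}
The algorithm uses no division and no constant other than $\pm1$. It applies in particular to the transpose over $\mathbb Z$, $\mathbb Q$ and $\RR$, and to the conjugate transpose over $\CC$ and over the real quaternions. None of these has a skew-unitary matrix.
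\end{remark}

\section{Three general products for rings with skew-unitary matrices}\label{sec:skew}

With a skew-unitary matrix, we can arrange that one of four products is a recursive call. The recursion is on the expressions
\[
\Phi_\varepsilon(U,V)=UV^*+\varepsilon VU^*,\qquad \varepsilon=\pm1,
\]
and the sign alternates from one level to the next. The skew-unitary matrix is used only once, to bring $AA^*$ to this form.

\subsection{Halving the inner dimension}

If $2$ is invertible, a difference $XX^*-ZZ^*$ is the self-adjoint part of $(X-Z)(X+Z)^*$. This is the mechanism of~\cite[\S6]{Caday}. The next lemma avoids the division by $2$, at the price of one outer product.

\begin{lemma}\label{lem:hyp}
Let $A=(A_1\ A_2)$ with $A_1,A_2\in\Ring^{n\times h}$, and let $Y$ be skew-unitary of order $h$. Let $e$ be the column of $h$ ones, and let $L$ be the $h\times h$ matrix with ones strictly above the diagonal and zeros elsewhere. Put
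\[
U=A_1-A_2Y,\qquad V=A_2Y-UL,\qquad z=Ue .
\]
Then $AA^*=\Phi_{1}(U,V)+zz^*$. Given $A_2Y$, the matrices $U$, $V$ and $z$ cost $O(nh)$ operations.
\end{lemma}

\begin{proof}
Let $B=A_2Y$. Then $BB^*=-A_2A_2^*$ and $A_1=U+B$, so
\[
AA^*=(U+B)(U+B)^*-BB^*=UU^*+UB^*+BU^* .
\]
From $I=ee^*-L-L^*$ we get $UU^*=zz^*-(UL)U^*-U(UL)^*$, which proves the identity. The columns of $UL$, and $z$, are the partial sums of the columns of $U$.
\end{proof}

\subsection{The recursive algorithm}

When Strassen's algorithm multiplies $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ by $\left(\begin{smallmatrix}d&-b\\-c&a\end{smallmatrix}\right)$, one of its products is a square. The other six form three pairs $xy$, $yx$, up to sign. This reflects one of the known symmetries of that algorithm~\cite{Burichenko}. The algorithm of~\cite{DPS21} corresponds to a different symmetry, with three fixed products and two pairs. We need the following identities.

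\begin{lemma}\label{lem:id}
Let $(x,y)\mapsto x\circ y$ be a biadditive map, and put
\begin{align*}
p_1&=a\circ(a+b), & p_2&=(c+d)\circ d,\\
p_3&=(a-c)\circ(b-d), & p_4&=(a+d)\circ(a+d).
\end{align*}
Then
\begin{align*}
a\circ b-b\circ a&=p_1-(a+b)\circ a,\\
c\circ d-d\circ c&=p_2-d\circ(c+d),\\
c\circ b-d\circ a&=p_1+p_2-p_3-p_4 .
\end{align*}
\end{lemma}

\begin{proof}
The first two identities are immediate. For the third, expansion gives $p_1+p_2-p_3=a\circ a+d\circ d+a\circ d+c\circ b$, and it remains to subtract $p_4$.
\end{proof}

The lemma produces differences, whereas $\Phi_1$ is a sum. We correct the sign by inserting a signed permutation matrix $H$ between the two factors.

\begin{algo}[Computation of $\Phi_\varepsilon$]\label{alg:rec}
\leavevmode\\
\textbf{Input:} $\varepsilon=\pm1$ and $U,V\in\Ring^{2m\times k}$, with $k$ even.\\
\textbf{Output:} $\Phi_\varepsilon(U,V)$.
\begin{enumerate}
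\item Split $U=\left(\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\right)$ and $V=\left(\begin{smallmatrix}V_1\\V_2\end{smallmatrix}\right)$ into $m\times k$ blocks. Let $H=\left(\begin{smallmatrix}0&I\\-\varepsilon I&0\end{smallmatrix}\right)$, of order $k$.
\item Compute three general products:
\begin{align*}
P_1&\leftarrow U_1\,(U_1H^*+V_1)^*,\\
P_2&\leftarrow (U_2+V_2H)\,V_2^*,\\
P_3&\leftarrow (U_1-U_2)(V_1-V_2)^* .
\end{align*}
\item Split $U_1H^*+V_2=(S_1\ S_2)$ into $m\times\frac k2$ blocks, and compute recursively $P_4\leftarrow\Phi_{-\varepsilon}(S_1,S_2)$.
\item Set $C\leftarrow P_1+P_2-P_3-P_4$, and return
\[
\begin{pmatrix}P_1+\varepsilon P_1^*&\varepsilon C^*\\ C&P_2+\varepsilon P_2^*\end{pmatrix}.
\]
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:skew}
Algorithm~\ref{alg:rec} is correct over every ring $\Ring$ with an involution. If $\Ring$ has a skew-unitary matrix of some order and~\eqref{eq:hyp} holds, then the product of an $n\times n$ matrix by its adjoint can be computed in at most
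\[
\frac{3}{2^\omega-1}\,\MM(n)+o(n^\omega)
\]
ring operations.
\end{theorem}

\begin{proof}
We begin with the cost. Let $Y_0$ be skew-unitary of order $s$. Pad $A$ with fewer than $2s$ zero rows and columns, so that its order is $2h$ with $h$ a multiple of $s$. The block diagonal matrix $Y$ with $h/s$ copies of $Y_0$ is skew-unitary, and $A_2Y$ costs $O(n^2)$. By Lemma~\ref{lem:hyp}, the total cost is at most $D(h)+O(n^2)$, where $D(h)$ bounds the cost of $\Phi_{\pm1}$ on $2h\times h$ matrices.

We have $D(1)=O(1)$. For $h\geq2$, put $h'=\lceil h/2\rceil$, pad $U$ and $V$ with zeros to size $4h'\times2h'$, and apply Algorithm~\ref{alg:rec}. The three general products have order $2h'$, and $S_1,S_2$ have size $2h'\times h'$. Multiplying by $H$ or $H^*$ only permutes columns and changes signs. Therefore
\begin{equation}\label{eq:rec}
D(h)\leq 3M(2h')+D(h')+O(h^2).
\end{equation}
The recursion has $O(\log n)$ levels, and the products at level $j\geq1$ have order $n/2^j+O(1)$. For every $\theta>0$, hypothesis~\eqref{eq:hyp} gives a constant $c_\theta$ such that $M(r)\leq(c+\theta)r^\omega+c_\theta$ for all $r$. Hence
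\[
D(h)\leq3(c+\theta)\sum_{j\geq1}\Bigl(\frac n{2^j}\Bigr)^{\omega}+O(n^{\omega-1}+n^2)
=\frac{3(c+\theta)}{2^\omega-1}\,n^\omega+o(n^\omega).
\]
Since $\theta$ is arbitrary, the bound follows.

We turn to correctness. The matrix $H$ satisfies $H^*=-\varepsilon H$ and $H^*H=I$. For $m\times k$ matrices $x,y$, define $x\circ y=xHy^*$. Then
\begin{equation}\label{eq:rev}
y\circ x=-\varepsilon\,(x\circ y)^* .
\end{equation}
Apply Lemma~\ref{lem:id} with $a=U_1H^*$, $b=V_1$, $c=U_2H^*$ and $d=V_2$. Since $aH=U_1$ and $cH=U_2$, we have $p_i=P_i$ for $i=1,2,3$. Moreover
\[
p_4=(S_1\ S_2)\,H\,(S_1\ S_2)^*=S_1S_2^*-\varepsilon S_2S_1^*=P_4 .
\]
By~\eqref{eq:rev}, the three identities of the lemma read
\begin{align*}
U_1V_1^*+\varepsilon V_1U_1^*&=P_1+\varepsilon P_1^*,\\
U_2V_2^*+\varepsilon V_2U_2^*&=P_2+\varepsilon P_2^*,\\
U_2V_1^*+\varepsilon V_2U_1^*&=P_1+P_2-P_3-P_4 .
\end{align*}
These are the two diagonal blocks and the lower left block of $\Phi_\varepsilon(U,V)$. The last block follows from $\Phi_\varepsilon(U,V)^*=\varepsilon\,\Phi_\varepsilon(U,V)$.
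\end{proof}

\begin{examples}
Theorem~\ref{thm:skew} applies to the transpose over $\CC$ and over every field of positive characteristic, and to the conjugate transpose over $\mathbb F_{q^2}$. Skew-unitary matrices of order $1$ or $2$ for these cases are given in~\cite[\S4]{DPS21}.
\end{examples}

The cost of a fast algorithm may be known only in the form $n^{\omega+o(1)}$. Both ratios then remain valid along a sequence of orders.

\begin{corollary}\label{cor:irregular}
Replace~\eqref{eq:hyp} by the assumption that $\log M(n)/\log n$ tends to some $\omega>2$. Let $T(n)$ be the cost of $AA^*$ with one of the two algorithms. Then $\liminf T(n)/M(n)$ is at most $4/2^\omega$ for the algorithm of Theorem~\ref{thm:any}. If $\Ring$ has a skew-unitary matrix, it is at most $3/(2^\omega-1)$ for that of Theorem~\ref{thm:skew}.
\end{corollary}

\begin{proof}
Take $s=1$ in the first case, and $s$ as in the proof of Theorem~\ref{thm:skew} in the second. Put $\mu_k=M(s2^k)$ and $\sigma_k=\mu_0+\dots+\mu_{k-1}$. Both $\mu_k^{1/k}$ and $\sigma_k^{1/k}$ tend to $2^\omega$. Hence $4^k=o(\mu_k)$, and
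\[
\limsup\frac{\mu_k}{\mu_{k-1}}\geq2^\omega,\qquad
\limsup\frac{\mu_k}{\sigma_k}=\limsup\frac{\sigma_{k+1}}{\sigma_k}-1\geq2^\omega-1 .
\]
In the first case $T(s2^k)\leq4\mu_{k-1}+O(4^k)$. In the second, \eqref{eq:rec} gives $T(s2^k)\leq3\sigma_k+O(4^k)$.
\end{proof}

\section{A minimality result on the number of multiplications}\label{sec:min}

Our algorithms shift rows and permute columns inside the blocks. Lower bounds for schemes that combine blocks with scalar coefficients do not cover such operations. We therefore work in a model that allows every linear map on the entries.

\subsection{Reductions and trilinear forms}

Let $\K$ be a field with an involution, possibly the identity. Let $A=(a_{ij})$ be the generic $n\times n$ matrix over the free $\K$-algebra on the $2n^2$ symbols $a_{ij}$ and $a_{ij}^*$, with its natural involution. A matrix is \emph{linear} if its entries are $\K$-linear combinations of these symbols.

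\begin{definition}\label{def:red}
Let $J\in\K^{n\times n}$ be invertible. A \emph{reduction} for $AJA^*$ consists of
\begin{itemize}
\item $g$ \emph{general products} $X_iY_i$, where $X_i$ and $Y_i$ are square linear matrices of order $m_i$, and
\item $q$ \emph{self-adjoint products} $Z_jJ_jZ_j^*$, where $Z_j$ is a square linear matrix of order $f_j$ and $J_j=\pm J_j^*$ is a matrix over $\K$,
\end{itemize}
such that each entry of $AJA^*$ is a $\K$-linear combination of entries of these products and of their adjoints. Its \emph{ratio} is
\[
\gamma(\omega)=\frac{\sum_i m_i^\omega}{n^\omega-\sum_j f_j^\omega},
\]
or $\infty$ if the denominator is not positive.
\end{definition}

Here ``self-adjoint'' is meant up to sign. The ratio is the constant obtained when the self-adjoint products are treated as recursive calls. A reduction is an exact identity: it does not use commutativity, and it has no auxiliary products of entries.

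\begin{examples}
The algorithm of~\cite{DPS21} is a reduction with $J=I$, $(g,q)=(2,3)$ and products of order $n/2$. Algorithm~\ref{alg:shift}, after padding with zeros, is one with $J=I$, $(g,q)=(4,0)$ and products of order $\lfloor n/2\rfloor+1$. If $4$ divides $n$, one step of Algorithm~\ref{alg:rec} on $A=(U\ V)$ is a reduction with $J=\left(\begin{smallmatrix}0&I\\ \varepsilon I&0\end{smallmatrix}\right)$, $(g,q)=(3,1)$ and products of order $n/2$. If moreover $2\neq0$ in $\K$ and $Y$ is skew-unitary of order $n/2$, the choice $\varepsilon=1$, $U=A_1-A_2Y$, $V=\frac12(A_1+A_2Y)$ gives the same counts for $J=I$.
\end{examples}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\eta>0$ such that every reduction has the following properties.
\begin{enumerate}
\item[(a)] If all its products have order at most $(\frac12+\eta)n$, then $2g+q\geq7$. In particular it has at least four products.
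\item[(b)] If all its products have order $n/2$, then $\gamma(\omega)\geq3/(2^\omega-1)$ for $2\leq\omega\leq\log_2 7$.
\item[(c)] Whatever the orders of its products, $\gamma(2)\geq3/4$. If $J=I$ and $\K$ is $\RR$, or $\CC$ with complex conjugation, then $\gamma(2)\geq1$.
\end{enumerate}
\end{theorem}

By~(c), no single reduction has ratio $1/2$ for all $\omega>2$. Over the reals, no reduction improves on the value $1$ that $4/2^\omega$ takes at $\omega=2$.

The first step of the proof passes from a reduction to the general product.

\begin{lemma}\label{lem:polar}
A reduction yields an identity of trilinear forms on $\K^{n\times n}$,
\[
\tr(ABC)=\sum_{i=1}^g(S_i+S_i')(A,B,C)+\sum_{j=1}^qR_j(A,B,C).
\]
Each of the $2g+q$ forms can be written $\tr\bigl(\lambda_1(A)\lambda_2(B)\lambda_3(C)\bigr)$, where the $\lambda_\ell$ are linear maps to square matrices of order $m_i$ for $S_i$ and $S_i'$, and of order $f_j$ for $R_j$.
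\end{lemma}

\begin{proof}
The entries of $AJA^*$ are linear combinations of the entries of the $2g+q$ products $X_iY_i$, $Y_i^*X_i^*$ and $(Z_jJ_j)Z_j^*$. In these relations keep only the words of the form $a_{ij}a_{kl}^*$. This amounts to keeping the unstarred part of each left factor and the starred part of each right factor. These words are linearly independent, so we obtain an identity of bilinear maps in two independent matrices, $A$ and $B=JA^*$. Multiply it by $C$ and take the trace.
\end{proof}

\subsection{Cycles of subspaces}

For subspaces $E,F\subseteq\K^n$, let
\[
\Blk(E,F)=\{X\in\K^{n\times n}:\ \im X\subseteq E,\ XF=0\}.
\]
This space is identified with $\mathrm{Hom}(\K^n/F,E)$, and its dimension is $(\dim E)(n-\dim F)$.

\begin{lemma}\label{lem:cycle}
Let $N_1,\dots,N_6$ be subspaces of $\K^{n\times n}$ with $N_jN_{j+1}=0$, the indices being taken modulo $6$. Let $I_j$ be the sum of the images of the elements of $N_j$, and let $x_j=(\dim I_j)/n$. Then $N_j\subseteq\Blk(I_j,I_{j+1})$, and
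\[
\prod_{j=1}^6\frac{\dim N_j}{n^2}\leq\prod_{j=1}^6x_j(1-x_j)\leq4^{-6}.
\]
\end{lemma}

\begin{proof}
The inclusion restates $N_jN_{j+1}=0$. It gives $\dim N_j\leq x_j(1-x_{j+1})n^2$, and we multiply these six inequalities.
\end{proof}

\subsection{Six forms do not suffice}

For $\ell=1,2,3$, the $\ell$th \emph{kernel} of a trilinear form is the space of values of its $\ell$th argument for which it vanishes identically in the other two. The \emph{width} of the form is the largest codimension of its three kernels. In Lemma~\ref{lem:polar}, a form of order $m$ has width at most $m^2$.

\begin{proposition}\label{prop:six}
There is an absolute constant $\eta_0>0$ such that, for every field $\K$ and every $n\geq1$, the form $\tr(ABC)$ on $\K^{n\times n}$ is not a sum of six trilinear forms of width at most $(\frac14+\eta_0)n^2$.
\end{proposition}

For $n=2$ this is the classical fact that a $2\times2$ product needs seven bilinear multiplications~\cite{HK,Winograd}. As in the substitution arguments of Alder and Strassen~\cite{AS}, we examine the common kernels of groups of terms.

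\begin{proof}
Suppose the contrary. Then there is a sequence of decompositions $\tr(ABC)=T_1+\dots+T_6$ with widths at most $(\frac14+o(1))n^2$. The field and $n$ may vary along the sequence. All asymptotic notation refers to this sequence, and we pass to subsequences when needed. Two subspaces $E,F\subseteq\K^n$ are called \emph{close} if $\dim(E+F)-\dim(E\cap F)=o(n)$. Closeness is an equivalence relation, and it is preserved by taking orthogonal complements.

For $\Sigma\subseteq\{1,\dots,6\}$, let $\Sigma'$ be its complement, and let $K_\ell(\Sigma)$ be the intersection of the $\ell$th kernels of the $T_i$ with $i\in\Sigma$. The trace pairing is non-degenerate, so $K_1(\{1,\dots,6\})=0$ and
\begin{equation}\label{eq:orth}
K_1(\Sigma)K_2(\Sigma')=K_2(\Sigma)K_3(\Sigma')=K_3(\Sigma)K_1(\Sigma')=0 .
\end{equation}

\medskip\noindent\emph{Step 1: the kernels of a triple.}
Let $|\Sigma|=3$. By~\eqref{eq:orth}, Lemma~\ref{lem:cycle} applies to
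\[
K_1(\Sigma),\ K_2(\Sigma'),\ K_3(\Sigma),\ K_1(\Sigma'),\ K_2(\Sigma),\ K_3(\Sigma').
\]
Each of these spaces has dimension at least $(\frac14-o(1))n^2$. This forces $x_j=\frac12+o(1)$ for all $j$, and then all six dimensions are $(\frac14+o(1))n^2$.

Let $U(\Sigma)=I_1$ be the sum of the images of the matrices in $K_1(\Sigma)$, and let $V(\Sigma)\supseteq I_2$ be the intersection of their kernels. Put $W(\Sigma)=I_3$. Then
\begin{equation}\label{eq:blocks}
K_1(\Sigma)\subseteq\Blk\bigl(U(\Sigma),V(\Sigma)\bigr),\qquad
K_2(\Sigma')\subseteq\Blk\bigl(V(\Sigma),W(\Sigma)\bigr).
\end{equation}
The first inclusion shows that $\dim V(\Sigma)\leq n/2+o(n)$. Hence $U(\Sigma)$, $V(\Sigma)$ and $W(\Sigma)$ all have dimension $n/2+o(n)$, and both inclusions in~\eqref{eq:blocks} have codimension $o(n^2)$.

Call a pair $\pi\subseteq\{1,\dots,6\}$ \emph{$V$-constant} if the four spaces $V(\pi\cup\{l\})$, $l\notin\pi$, are close to one another. Define \emph{$U$-constant} pairs in the same way.

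\medskip\noindent\emph{Step 2: every triple contains a $V$-constant pair.}
Fix a triple $\Sigma$, and write $V=V(\Sigma)$ and $W=W(\Sigma)$. For $k\in\Sigma$, let $\mathcal Z_k$ be the orthogonal of $K_3(\{k\})$ for the trace pairing. Each $\mathcal Z_k$ has dimension at most $(\frac14+o(1))n^2$. Their sum is the orthogonal of $K_3(\Sigma)$, of dimension $(\frac34+o(1))n^2$. So the addition map $\bigoplus_{k\in\Sigma}\mathcal Z_k\to\K^{n\times n}$ has a kernel of dimension $o(n^2)$.

Let $\mathcal X_k$ be the span of the products $AB$ with $A\in K_1(\Sigma\setminus\{k\})$ and $B\in K_2(\Sigma')$. For such $A$ and $B$ we have $\tr(ABC)=T_k(A,B,C)$, whence $\mathcal X_k\subseteq\mathcal Z_k$. Each $\mathcal X_k$ also lies in $\Blk(\K^n,W)$, of dimension $(\frac12+o(1))n^2$. It follows that $\sum_{k\in\Sigma}\dim\mathcal X_k\leq(\frac12+o(1))n^2$. After passing to a subsequence, there is a fixed $k\in\Sigma$ with
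\begin{equation}\label{eq:sixth}
\dim\mathcal X_k\leq\bigl(\tfrac16+o(1)\bigr)n^2 .
\end{equation}

We claim that $\pi=\Sigma\setminus\{k\}$ is $V$-constant. Let $l\notin\pi$, and write $U_l=U(\pi\cup\{l\})$ and $V_l=V(\pi\cup\{l\})$. Let $r$ be the rank of the natural map $\iota:V\to\K^n/V_l$. Since $V$ and $V_l$ have dimension $n/2+o(n)$, it suffices to show that $r=o(n)$. Suppose instead that $r\geq\delta n$ along a subsequence, with $\delta>0$ fixed.

For a matrix $C$, let $\overline C:U_l\to\K^n/W$ be the map it induces. On $\Blk(U_l,V_l)\times\Blk(V,W)$, consider the bilinear form
\[
(A,B)\longmapsto\tr(ABC)=\tr(A\,\iota\,B\,\overline C).
\]
Its rank is that of the linear map $B\mapsto\iota B\overline C$, namely $r\cdot\rank\overline C$. If $C$ is orthogonal to $\mathcal X_k$, the form vanishes on $K_1(\pi\cup\{l\})\times K_2(\Sigma')$. Its rank is then at most the sum of the codimensions of these two subspaces, which is $o(n^2)$ by Step~1. Thus $\rank\overline C=o(n)$, uniformly over all $C$ orthogonal to $\mathcal X_k$.

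Over any field, a linear space of matrices with at most $n$ rows and $n$ columns, all of rank at most $\rho$, has dimension at most $\rho n$~\cite{Flanders,Meshulam}. These maps $\overline C$ therefore form a space of dimension $o(n^2)$. On the other hand, $C\mapsto\overline C$ maps $\K^{n\times n}$ onto $\mathrm{Hom}(U_l,\K^n/W)$, of dimension $(\frac14+o(1))n^2$. By~\eqref{eq:sixth}, the image of the orthogonal of $\mathcal X_k$ has dimension at least $(\frac14-\frac16-o(1))n^2$. This contradiction proves the claim.

\medskip\noindent\emph{Step 3: every triple contains a $U$-constant pair.}
Since $\tr(ABC)=\tr(A^{\mathsf T}C^{\mathsf T}B^{\mathsf T})$, the forms $T_i(A^{\mathsf T},C^{\mathsf T},B^{\mathsf T})$ give another decomposition with the same widths. Its first kernels are the transposes of the original ones, so its space $V(\Sigma)$ is the original $U(\Sigma)^\perp$. Apply Step~2 to it.

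\medskip\noindent\emph{Step 4: no pair is both $U$-constant and $V$-constant.}
Suppose that $\pi$ is both. Let $E$ be the intersection of the four spaces $U(\pi\cup\{l\})$, and let $F$ be the sum of the four spaces $V(\pi\cup\{l\})$. Then $\Blk(E,F)$ has dimension $(\frac14+o(1))n^2$. It lies in each $\Blk\bigl(U(\pi\cup\{l\}),V(\pi\cup\{l\})\bigr)$, so by Step~1 each $K_1(\pi\cup\{l\})$ meets it in codimension $o(n^2)$. The intersection of these four kernels is therefore eventually non-zero. But that intersection is $K_1(\{1,\dots,6\})=0$.

\medskip
After finitely many extractions, Steps~2 and~3 hold for all triples on one subsequence. Colour the $V$-constant pairs red and the other pairs blue. By Step~2, every triple contains a red pair. By Steps~3 and~4, every triple contains a blue pair. This is impossible, because every two-colouring of the edges of the complete graph on six vertices has a monochromatic triangle.
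\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

(a) Choose $\eta>0$ with $(\frac12+\eta)^2\leq\frac14+\eta_0$. If $2g+q\leq6$, the decomposition of Lemma~\ref{lem:polar}, completed by zero forms, contradicts Proposition~\ref{prop:six}.

(b) Let $t=2^\omega\in[4,7]$. We may assume $q<t$, so that $\gamma(\omega)=g/(t-q)$. If $g\geq4$, then $\gamma(\omega)\geq4/t\geq3/(t-1)$. If $g\leq3$, then $q\geq7-2g$ by~(a), and
\[
g(t-1)-3(t-q)\geq g(t-1)-3(t-7+2g)=(3-g)(7-t)\geq0 .
\]

(c) The identity of Lemma~\ref{lem:polar} remains true when all its linear maps are tensored with the identity of $\K^{2\times2}$. This doubles $n$ and all the orders, so we may assume that the $f_j$ are even. Let $\mathcal E_j$ be the space of matrices of order $f_j$ that vanish outside their upper right quarter. It has codimension $\frac34f_j^2$, and $\mathcal E_j\mathcal E_j=0$.

For $\ell=1,2,3$, let $N_\ell$ be the subspace of $\K^{n\times n}$ on which the map $\lambda_\ell$ of every $S_i$ vanishes and the map $\lambda_\ell$ of every $R_j$ takes values in $\mathcal E_j$. Define $N'_\ell$ in the same way, with $S'_i$ in place of $S_i$. All the forms of the decomposition vanish when two of their arguments lie in cyclically consecutive spaces of the list $N_1,N'_2,N_3,N'_1,N_2,N'_3$. Lemma~\ref{lem:cycle} thus applies to this list, and one of its spaces has dimension at most $n^2/4$. Counting the linear conditions gives
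\[
n^2-\sum_im_i^2-\frac34\sum_jf_j^2\leq\frac{n^2}4,
\]
and hence $\gamma(2)\geq3/4$.

Finally, let $J=I$ and let $\K$ be $\RR$, or $\CC$ with conjugation. Suppose that $\sum m_i^2+\sum f_j^2<n^2$. Counting real dimensions gives a non-zero $A\in\K^{n\times n}$ at which all the $X_i$ and $Z_j$ vanish. Then $AA^*=0$, which is impossible. Hence $\gamma(2)\geq1$. \qed

\section{The case of the complex field and of the quaternions}\label{sec:ext}

In this section, operations are counted in the base field, and $\MM$ refers to products over that field.

\subsection{The complex field}

\begin{corollary}
Under~\eqref{eq:hyp} over $\RR$, the product of a complex $n\times n$ matrix by its conjugate transpose costs at most $(1+4/2^\omega)\MM(n)+o(n^\omega)$ real operations.
\end{corollary}

\begin{proof}
We use the 2M method of~\cite{DPS21}. For real matrices $A$ and $B$, put $P=AB^{\mathsf T}$ and $G=(A+B)(A+B)^{\mathsf T}$. Then
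\[
(A+iB)(A+iB)^*=(G-P-P^{\mathsf T})+i(P^{\mathsf T}-P).
\]
Compute $P$ as a general product, and $G$ by Theorem~\ref{thm:any}.
\end{proof}

For $2<\omega<3$, this constant is smaller than the two constants $2$ and $6/(2^\omega-4)$ listed for this problem in~\cite{DPS21}.

\subsection{The quaternion algebra}

Let $\mathbb H(\K)$ be the algebra of Hamilton quaternions over a field $\K$ of characteristic different from $2$. In~\cite{DPS21}, a matrix over $\mathbb H(\K)$ is multiplied by its conjugate transpose with six matrix products over $\K$, and the authors ask whether fewer suffice. They do when the algebra is split, in particular in every odd characteristic.

\begin{corollary}
Suppose that $-1$ is a sum of two squares in $\K$. The product of an $n\times n$ matrix over $\mathbb H(\K)$ by its conjugate transpose reduces to $O(n^2)$ operations and four products of order $n$ over $\K$, one of which multiplies a matrix by its transpose. Under~\eqref{eq:hyp} over $\K$, it costs at most $\bigl(3+\frac{3}{2^\omega-1}\bigr)\MM(n)+o(n^\omega)$ operations in $\K$.
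\end{corollary}

\begin{proof}
Under this hypothesis $\mathbb H(\K)$ is isomorphic to $\K^{2\times2}$, and conjugation corresponds to taking the adjugate. After $O(n^2)$ operations, the input is thus a matrix $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ with $a,b,c,d\in\K^{n\times n}$, and the required product is
\[
\begin{pmatrix}a&b\\c&d\end{pmatrix}
\begin{pmatrix}d^{\mathsf T}&-b^{\mathsf T}\\-c^{\mathsf T}&a^{\mathsf T}\end{pmatrix}
=\begin{pmatrix}ad^{\mathsf T}-bc^{\mathsf T}&ba^{\mathsf T}-ab^{\mathsf T}\\ cd^{\mathsf T}-dc^{\mathsf T}&da^{\mathsf T}-cb^{\mathsf T}\end{pmatrix}.
\]
The diagonal blocks are transposes of each other. Lemma~\ref{lem:id} with $x\circ y=xy^{\mathsf T}$ therefore gives all four blocks from $p_1,p_2,p_3$, their transposes, and $p_4=(a+d)(a+d)^{\mathsf T}$. If $u^2+v^2=-1$, the matrix $\left(\begin{smallmatrix}u&v\\-v&u\end{smallmatrix}\right)$ is skew-unitary, so Theorem~\ref{thm:skew} applies to $p_4$.
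\end{proof}

For $2<\omega\leq\log_2 7$, this constant is smaller than the two constants $5+2/(2^\omega-3)$ and $16/(2^\omega-3)$ of~\cite{DPS21}. At Strassen's exponent it is $7/2$ instead of $4$.

\section{Perspective}

In the model of Definition~\ref{def:red}, and for large $n$, four products of about half the order are necessary and sufficient to multiply a matrix by its adjoint. Two questions on the ratio remain open. First, we do not know whether $3/(2^\omega-1)$ can be reached without a skew-unitary matrix. Second, products of other orders might do better than both algorithms. When a skew-unitary matrix exists, Theorem~\ref{thm:lower} leaves a gap between $3/4$ and $1$ at $\omega=2$.

Our results count exact operations, and we have not implemented the algorithms. Algorithm~\ref{alg:shift} needs only two calls to a general product routine, which may make it useful in practice. In floating-point arithmetic, its last step propagates rounding errors along antidiagonals, and its stability remains to be analyzed.

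\begin{thebibliography}{99}

\bibitem{AS}
A.~Alder and V.~Strassen.
On the algorithmic complexity of associative algebras.
\emph{Theoretical Computer Science}, 15:201--211, 1981.

\bibitem{Burichenko}
V.~P. Burichenko.
On symmetries of the Strassen algorithm.
arXiv:1408.6273, 2014.

\bibitem{Caday}
P.~Caday.
The 2M multiplication algorithm for complex matrices.
arXiv:2609.05419, 2026.

\bibitem{DGP}
J.-G. Dumas, P.~Giorgi, and C.~Pernet.
Dense linear algebra over word-size prime fields: the FFLAS and FFPACK packages.
\emph{ACM Transactions on Mathematical Software}, 35(3):1--42, 2008.

\bibitem{DPS20}
J.-G. Dumas, C.~Pernet, and A.~Sedoglavic.
On fast multiplication of a matrix by its transpose.
In \emph{Proc. ISSAC'20}, pages 162--169, 2020.

\bibitem{DPS21}
J.-G. Dumas, C.~Pernet, and A.~Sedoglavic.
Some fast algorithms multiplying a matrix by its adjoint.
arXiv:2101.01025, 2021.

\bibitem{Dupont}
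E.~Dupont et al.
Improving the matrix multiplication exponent with modern optimization and AlphaEvolve.
arXiv:2608.16884, 2026.

\bibitem{Flanders}
H.~Flanders.
On spaces of linear transformations with bounded rank.
\emph{Journal of the London Mathematical Society}, 37:10--16, 1962.

\bibitem{HK}
J.~E. Hopcroft and L.~R. Kerr.
On minimizing the number of multiplications necessary for matrix multiplication.
\emph{SIAM Journal on Applied Mathematics}, 20:30--36, 1971.

\bibitem{KKM}
T.~Kailath, S.-Y. Kung, and M.~Morf.
Displacement ranks of matrices and linear equations.
\emph{Journal of Mathematical Analysis and Applications}, 68:395--407, 1979.

\bibitem{KGP}
K.~Khoruzhii, P.~Gel{\ss}, and S.~Pokutta.
Faster algorithms for structured matrix multiplication via flip graph search.
arXiv:2511.10786, 2025.

\bibitem{Li}
B.~Li.
Semidirect sums of tensors and the matrix multiplication exponent.
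arXiv:2611.04175, 2026.

\bibitem{Meshulam}
R.~Meshulam.
On the maximal rank in a subspace of matrices.
\emph{Quarterly Journal of Mathematics}, 36:225--229, 1985.

\bibitem{OpenAI}
OpenAI.
An upper bound of 9/4 for the matrix multiplication exponent.
Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{RXTX}
D.~Rybin, Y.~Zhang, and Z.-Q. Luo.
$XX^t$ can be faster.
arXiv:2505.09814, 2025.

\bibitem{Strassen}
V.~Strassen.
Gaussian elimination is not optimal.
\emph{Numerische Mathematik}, 13:354--356, 1969.

\bibitem{Winograd}
S.~Winograd.
On multiplication of $2\times2$ matrices.
\emph{Linear Algebra and its Applications}, 4:381--388, 1971.

\bibitem{YJ}
K.~Yang and Y.~Jang.
A faster algorithm and a lower bound for computing Gram matrices.
arXiv:2612.24224, 2026.

\end{thebibliography}

\end{document}
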